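# The Optimal Amount of Smoothing for Data Simulated From a Spline Estimate

Claude

*Autonomous unpublished manuscript*

Nychka (1991) proposed a confidence interval for the best smoothing parameter of a cubic spline, obtained by simulating data from the cross-validated fit. He showed that the optimal parameter for the simulated data is asymptotically .92 times that for the actual data. His theorem needs a curve with four derivatives and natural boundary conditions, errors with eight moments, and a restricted search. This article determines the simulated optimum for the same designs with no smoothness assumption, errors of finite variance, and an unrestricted search. The curve need only be nonlinear, bounded in mean square, and consistently estimable. To first order, the ratio of the simulated optimum to the cross-validated parameter is the unique root of an explicit equation. The root always lies between .92 and 21, and Nychka's constant is its least possible value. For piecewise smooth curves it takes one of five values, from .92 to 2.45. For these curves, and errors with four moments, the limiting coverage of the nominal 95% interval ranges from 81% to 97%. A blockwise modification of the simulated curve makes the ratio tend to one and the coverage asymptotically correct. This holds when the errors have four moments and the expected average squared error has a regular minimum of size $o(n^{-1/3})$.

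KEY WORDS: Bootstrap; Boundary effects; Coverage probability; Generalized cross-validation; Pilot estimate; Smoothing splines.

## 1. INTRODUCTION AND OVERVIEW

Consider observations

$$Y_k=f(t_k)+e_k,\qquad 1\le k\le n,\tag{1.1}$$

with independent errors of mean zero and variance $\sigma^2$. The cubic smoothing spline $\hat f_\lambda$ minimizes

$$n^{-1}\sum_k\{Y_k-h(t_k)\}^2+\lambda\int_0^1h''(t)^2\,dt$$

over $h\in W_2^2[0,1]$. Three values of $\lambda$ are of interest: the minimizer $\hat\lambda_0$ of the average squared error (ASE), the minimizer $\lambda_0$ of its expectation (EASE), and the choice $\hat\lambda$ made by generalized cross-validation (GCV).

To judge how far $\hat\lambda$ may be from $\hat\lambda_0$, Nychka (1991) simulated from (1.1) with $\hat f=\hat f_{\hat\lambda}$ in place of $f$ and with normal errors. Let $\lambda_{0B}$ minimize EASE in the simulated model. His Theorem 6.1 states that

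$$\lambda_{0B}=K_*\lambda_0\{1+o_p(1)\},\qquad K_*\approx.92.\tag{1.2}$$

It assumes that $f\in W_2^4$ is nonlinear, that $f''$ and $f'''$ vanish at both endpoints, that $Ee_1^8<\infty$, and that $\hat\lambda$ lies in a prescribed shrinking range. He suggested that weaker conditions might suffice, and left the validity of the interval open.

The main result here, Theorem 3.1, removes the smoothness, boundary, and range conditions and needs only finite variance. It covers every Riemann integrable curve that is not almost everywhere linear, and it allows the curve to change with $n$. It shows that

$$\lambda_{0B}/\hat\lambda=K(P_{\hat\lambda})+o_p(1),$$

where the probability measure $P_\lambda$ describes how the bias is spread over frequencies and $K$ is an explicit functional. This functional is bounded, and $K_*$ is its minimum. For $f\in W_2^4$, the boundary conditions turn out to be necessary for (1.2).

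The same analysis settles the coverage question under four moments and two conditions on EASE, both of which hold for nonlinear piecewise smooth curves. The interval has the right order of length, but its level is generally not the nominal one, even under Nychka's assumptions. A different simulated curve corrects this.

Several lines of earlier work are close. Härdle, Hall, and Marron (1988) proved asymptotic normality of a cross-validated kernel bandwidth about the ASE minimizer. Nychka (1991, Sec. 3) conjectured the analog for splines, and the score expansion in Section 6 follows these authors. Kou (2003) and Krivobokova (2013) studied spline selectors of $C_p$ type about a nonrandom center. Girard (1998, 2010) studied randomized GCV and used it to estimate the accuracy of cross-validation consistently. His proofs are for kernel estimates, with an outlined extension to equispaced splines, and his simulation scheme differs from the one considered here. Asymptotic optimality of GCV is due to Li (1986); a version suited to the present assumptions is derived along the way.

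Risk estimates built on a pilot fit appear in Hall, Marron, and Park (1992) and, for splines, in the simulation study of Lee (2003). Rice and Rosenblatt (1983) found the effect of the boundary on the order of the spline bias. The correction in Section 4 applies, block by block, Beran's (1995) idea of resampling from a vector whose length estimates that of the true mean. I know of no earlier extension of (1.2) beyond Nychka's assumptions, and no earlier calculation of the limiting coverage of his interval.

Section 2 gives notation and assumptions. Section 3 states the results on $\lambda_{0B}$, and Section 4 those on coverage. Sections 5 and 6 contain the proofs, apart from two deterministic calculations in the Appendix.

## 2. THE SPLINE ESTIMATE AS AN ORTHOGONAL SERIES

The hat matrix of the spline is $A(\lambda)=U\operatorname{diag}(a_j)U^T$, where $U$ is orthogonal and does not depend on $\lambda$ (Demmler and Reinsch 1975). Here

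$$a_j=\frac1{1+\lambda\gamma_j},\qquad u_j=1-a_j,\qquad 0=\gamma_1=\gamma_2<\gamma_3\le\dots\le\gamma_n .$$

Let $\mathbf f$ be the vector of the $f(t_k)$, and put $\theta=U^T\mathbf f$, $\varepsilon=U^T\mathbf e$, and $y=\theta+\varepsilon$. Define the following functions of $\lambda$:

$$N=\sum a_j,\qquad d=\sum a_j^2u_j,\qquad b=\sum u_j^2\theta_j^2,\qquad m=\sum a_ju_j^2\theta_j^2 .$$

Multiplied by $n$, the criteria ASE, EASE, and GCV are

$$L=\sum(u_j\theta_j-a_j\varepsilon_j)^2,\qquad R=b+\sigma^2\sum a_j^2,\qquad V=\frac{\sum u_j^2y_j^2}{(1-N/n)^2}.$$

Let $\hat S^2$ be any consistent estimate of $\sigma^2$. Lemma 5.2 shows that one choice is $\hat\sigma^2(\hat\lambda)$, where $\hat\sigma^2(\lambda)=\sum u_j^2y_j^2/\sum u_j$. The risk in the simulated model is

$$R_B(\lambda)=\|\{I-A(\lambda)\}\hat{\mathbf f}\|^2+\hat S^2\sum a_j^2 .$$

Throughout, $\hat\lambda_0,\lambda_0,\hat\lambda,\lambda_{0B}$ are any measurable minimizers of $L,R,V,R_B$ over $[0,\infty]$. Values at the endpoints are defined by continuity.

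A dot denotes differentiation with respect to the logarithm of the argument. Thus

$$\dot a_j=-a_ju_j,\qquad \dot b=2m,\qquad \dot R=2(m-\sigma^2d),\qquad a_j(\kappa\lambda)=\frac{a_j}{a_j+\kappa u_j}.\tag{2.1}$$

Let $P_\lambda$ be the probability measure on $[0,1]$ with mass $a_ju_j^2\theta_j^2/m$ at $a_j$. For $-1<p<2$ let $\Pi_p$ be the beta distribution with parameters $1+p$ and $2-p$, and let $\Pi_2$ be the point mass at 1. The letters $c$ and $C$ denote positive constants that may change from line to line.

*Assumption 1.* $G(t_k)=(k-1)/(n-1)$, where $G$ has a continuous, strictly positive density $g$ on $[0,1]$.

*Assumption 2.* The errors are iid from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$.

*Assumption 3.* The vector $\mathbf f$, which may depend on $n$, satisfies $\|\mathbf f\|^2=O(n)$, $R(\lambda_0)=o(n)$, and $\liminf b(\infty)/n>0$.

Assumption 1 is Nychka's design condition. The last two parts of Assumption 3 say that some spline is consistent and that the least squares line is not. Assumption 3 holds for any fixed Riemann integrable $f$ that is not almost everywhere linear. To see that $R(\lambda_0)=o(n)$, use

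$$b(\lambda)/n\le n^{-1}\sum(f-h)(t_k)^2+\lambda\int h''^2$$

with a smooth $h$ close to $f$ in $L^2$, and bound the variance by Lemma 2.1(a).

Some results also need the minimum of $R$ to be well defined. Call it *regular* if, for some $c>0$ and all large $n$,

$$R(\kappa\lambda_0)\ge R(\lambda_0)\,[1+c\min\{(\log\kappa)^2,1\}]\quad\text{for all }\kappa>0.\tag{2.2}$$

Call a sequence of values of $\lambda$ *intermediate* if $\lambda\to0$ and $n^4\lambda\to\infty$. Estimates like the following are known (Speckman 1985; Kou 2003). A proof is included to cover the whole range needed.

**Lemma 2.1.** Suppose Assumption 1 holds.

(a) $\gamma_j\asymp j^4$ for $3\le j\le n$, and $\max_kA_{kk}(\lambda)\le C\lambda^{-1/4}/n$ for bounded $\lambda$.

(b) Along intermediate sequences $d\sim c\lambda^{-1/4}$ and, for each polynomial $\psi$,

$$\begin{gathered}N\sim\tfrac{32}3d,\qquad \sum a_j^2\sim8d,\qquad \sum a_j^2u_j^2\sim\tfrac5{12}d,\qquad \dot d\sim-\tfrac14d,\\ d^{-1}\sum a_ju_j^2\psi(a_j)\to\tfrac53\int\psi\,d\Pi_{-1/4}.\end{gathered}\tag{2.3}$$

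*Proof.* Fix a finite partition of $[0,1]$ into intervals. Let $v$ be in $W_2^2$ on each piece and equal to a one-sided limit at each break point. With derivatives taken piecewise, put

$$q_\lambda(v)=\int gv^2+\lambda\int v''^2,\qquad q_{n,\lambda}(v)=n^{-1}\sum v(t_k)^2+\lambda\int v''^2 .$$

The difference of these forms is at most $C/n$ times the total variation of $v^2$. For bounded $\lambda$, Sobolev's inequalities give $\sup v^2+\int|vv'|\le C\lambda^{-1/4}q_\lambda(v)$. Hence

$$|q_{n,\lambda}(v)-q_\lambda(v)|\le C(n\lambda^{1/4})^{-1}q_\lambda(v).\tag{2.4}$$

Let $\bar\gamma_j$ be the eigenvalues of $\int v''^2$ relative to $\int gv^2$ on $W_2^2[0,1]$. Weyl's law gives $\bar\gamma_j\sim(\pi j/\int g^{1/4})^4$. The $j$th min–max value of $\lambda\int v''^2/q_{n,\lambda}(v)$ is $u_j$, and that of $\lambda\int v''^2/q_\lambda(v)$ is $\lambda\bar\gamma_j/(1+\lambda\bar\gamma_j)$. Taking $\lambda=1/\bar\gamma_j$ in (2.4) gives $\gamma_j/\bar\gamma_j=1+O(j/n)$ for $3\le j\le cn$. Interpolation by disjoint bumps of width $c/n$ gives $\gamma_n\le Cn^4$. Monotonicity in $j$ now gives $\gamma_j\asymp j^4$.

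Next, $nA_{kk}=\sup_v v(t_k)^2/q_{n,\lambda}(v)$ over $W_2^2[0,1]$. The bound on $A_{kk}$ follows from (2.4) when $n\lambda^{1/4}$ is large, and from $A_{kk}\le1$ otherwise.

Finally, let $i\ge1$ and $k\ge0$. By dominated convergence, $\lambda^{1/4}\sum a_j^iu_j^k$ tends to a fixed multiple of

$$\int_0^\infty t^{4k}(1+t^4)^{-i-k}\,dt=\tfrac14\mathrm B(i-\tfrac14,k+\tfrac14).$$

Taking ratios, and using $\dot d=d-3\sum a_j^2u_j^2$, proves (b). ∎

## 3. THE OPTIMAL SMOOTHING PARAMETER FOR SIMULATED DATA

For $\kappa>0$ and a probability measure $P$ on $[0,1]$, define

$$\phi_\kappa(a)=\frac{\kappa^{9/4}a^2}{\{a+\kappa(1-a)\}^3},\qquad H(\kappa)=\frac53\int\phi_\kappa\,d\Pi_{-1/4},\qquad \Psi_P(\kappa)=\int\phi_\kappa\,dP+H(\kappa).$$

The first term of $\Psi_P$ comes from the signal retained in $\hat f$, and $H$ comes from the noise retained in it. The Appendix shows that $H$ increases from 0 to $5/3$ and that

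$$H(s^4)=\frac{s^8(21+44s+50s^2+20s^3+5s^4)}{3(1+s+s^2+s^3)^4}.\tag{3.1}$$

Define $K_*\approx.921$ and $K^*\approx20.7$ by

$$K_*^{9/4}+H(K_*)=1,\qquad H(K^*)=1 .$$

**Lemma 3.1.** For every $P$, the equation $\Psi_P(\kappa)=1$ has exactly one root $K(P)$, and $\dot\Psi_P>0$ there. The root is weakly continuous in $P$ and satisfies $K_*\le K(P)\le K^*$. It equals $K_*$ if and only if $P=\Pi_2$.

**Theorem 3.1.** Under Assumptions 1–3,

$$\lambda_{0B}/\hat\lambda=K(P_{\hat\lambda})+o_p(1).\tag{3.2}$$

In particular,

$$K_*-o_p(1)\le\lambda_{0B}/\hat\lambda\le K^*+o_p(1),$$

and the ratio tends to $K_*$ in probability if and only if $\int a\,dP_{\hat\lambda}\to1$ in probability. If the minimum of $R$ is regular, then also

$$\lambda_{0B}/\lambda_0=K(P_{\lambda_0})+o_p(1).$$

The general statement uses $\hat\lambda$ because the assumptions allow $R$ to have several competing minima. The lower bound is attained, as the next theorem shows. The upper bound is not claimed to be sharp.

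Call $f$ *piecewise smooth* if it is in $W_2^4$ on each interval of a finite partition and equals a one-sided limit at each break point. It has a *defect of order* $i\in\{0,1,2,3\}$ if $f^{(i)}$ jumps at an interior point, or if $i\ge2$ and $f^{(i)}$ is nonzero at 0 or 1. Put $p(f)=(2i+1)/4$ for the least such $i$, and $p(f)=2$ if there is no defect.

**Theorem 3.2.** Suppose Assumptions 1 and 2 hold.

(a) Suppose also that Assumption 3 holds and that, for some $p\in(0,2]$,

$$b(\kappa\lambda_0)/b(\lambda_0)\to\kappa^p\quad\text{for every }\kappa>0.\tag{3.3}$$

Then the minimum of $R$ is regular, $P_{\lambda_0}\to\Pi_p$ weakly, and $\lambda_{0B}/\lambda_0\to K(\Pi_p)$ in probability.

(b) Every fixed, nonlinear, piecewise smooth $f$ satisfies the hypotheses of (a) with $p=p(f)$. For such a curve $R(\lambda_0)\asymp n^{1/(4p+1)}$.

Nychka's curves are exactly those with $p(f)=2$. In his notation $H(\kappa)=4\kappa^{5/4}M(\kappa)/L_2$, so $K_*$ solves

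$$K=[1+4K^{-1}M(K)/L_2]^{-4/9}.$$

His equation (6.1) has $K^{4/5}$ in place of $K^{-1}$. This appears to be a misprint, since his numerical value agrees with $K_*$.

## 4. COVERAGE OF SIMULATION-BASED INTERVALS

Let $T=\log(\hat\lambda/\hat\lambda_0)$. Let $T_B$ be the same quantity for data simulated with mean $\hat{\mathbf f}$ and $N(0,\hat S^2)$ errors, and let $\hat C_\beta$ be its exact conditional $\beta$ quantile. The interval for $\log\hat\lambda_0$ is

$$[\log\hat\lambda-\hat C_{1-\alpha/2},\ \log\hat\lambda-\hat C_{\alpha/2}].\tag{4.1}$$

*Assumption 4.* $Ee_1^4<\infty$ and $R(\lambda_0)=o(n^{2/3})$.

By Theorem 3.2, the rate condition holds for every nonlinear piecewise smooth curve. Define

$$\omega(P)=3\int a\,dP-\frac34,\qquad \nu(\omega)=\frac{8(4\omega+13)}{9\omega^2},\qquad \nu_B(P)=K(P)^{1/4}\,\nu\{\dot\Psi_P(K(P))\},$$

and put $\tau(P)=[\nu_B(P)/\nu\{\omega(P)\}]^{1/2}$.

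**Theorem 4.1.** Suppose Assumptions 1–4 hold.

(a) If the minimum of $R$ is regular, then $[N(\lambda_0)/\nu\{\omega(P_{\lambda_0})\}]^{1/2}\,T$ converges in law to the standard normal.

(b) Whether or not the minimum is regular, the conditional distribution function of $\{N(\hat\lambda)/\nu_B(P_{\hat\lambda})\}^{1/2}\,T_B$ converges uniformly to $\Phi$, in probability.

(c) If the minimum is regular, the coverage of (4.1) is

$$2\Phi\{\tau(P_{\lambda_0})\,\Phi^{-1}(1-\alpha/2)\}-1+o(1).$$

For $P=\Pi_p$, Euler's integral and Pfaff's transformation give

$$\int\phi_\kappa\,d\Pi_p=\frac{(1+p)(2+p)}{12}\,\kappa^{p+1/4}\,{}_2F_1(2,2-p;5;1-1/\kappa).\tag{4.2}$$

Also $\omega(\Pi_p)=p+1/4$. Table 1 lists the limits, evaluated numerically from (3.1) and (4.2).

*Table 1. Limits for Piecewise Smooth Curves*

| Lowest-order defect | $p$ | $\lambda_{0B}/\lambda_0$ | $\dot\Psi(K)$ | $\tau$ | Coverage at nominal .95 |
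|---|---|---|---|---|---|
| None | 2 | .921 | 2.025 | 1.077 | .965 |
| In $f'''$ | 7/4 | .979 | 1.887 | 1.045 | .960 |
| In $f''$ | 5/4 | 1.158 | 1.591 | .969 | .943 |
| In $f'$ (a corner) | 3/4 | 1.521 | 1.260 | .861 | .909 |
| In $f$ (a jump) | 1/4 | 2.454 | .885 | .664 | .807 |

The first three rows include all nonlinear $f\in W_2^4$, and there the error in level is small. The interval is conservative under natural boundary conditions and slightly too short for a curve such as $t^2$. Corners and jumps cause a substantial loss of coverage.

The error arises because $\hat f$ has the wrong energy at frequencies near the cutoff of the smoother. To correct it, let

$$I_k=\{j\le n:(k-1)^2<j\le k^2\},\qquad W_k=\sum_{j\in I_k}y_j^2,\qquad \hat k=\lceil N(\hat\lambda)^{3/5}\rceil .$$

With $\hat\sigma^2=\hat\sigma^2(\hat\lambda)$, define

$$\tilde\theta_j=y_j\,(1-\hat\sigma^2|I_k|/W_k)_+^{1/2},\qquad j\in I_k,\ k\le\hat k.\tag{4.3}$$

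Set $\tilde\theta_j=0$ for $j>\hat k^2$ and on blocks with $W_k=0$. Simulate with mean $U\tilde\theta$ and $N(0,\hat\sigma^2)$ errors, and let $\tilde\lambda_0$ and $\tilde T$ be the resulting versions of $\lambda_0$ and $T$.

**Theorem 4.2.** Suppose Assumptions 1–4 hold and the minimum of $R$ is regular. Then, in probability,

$$\tilde\lambda_0/\lambda_0\to1,\qquad \sup_x|\Pr(\tilde T\le x\mid\mathbf Y)-\Pr(T\le x)|\to0 .$$

The interval (4.1) formed from the quantiles of $\tilde T$ has limiting coverage $1-\alpha$.

These limits may be approached slowly, since $N(\lambda_0)$ can grow as slowly as $n^{1/9}$.

## 5. PROOFS OF THE RESULTS ON THE SMOOTHING PARAMETER

Rescaling the data changes none of the minimizers, so take $\sigma=1$. Lemma 3.1 is proved in the Appendix.

At an intermediate minimizer $\lambda_0$ we have $m=d$. Since $\dot m=m\int(3a-1)\,dP_\lambda$ and $\dot d\sim-d/4$,

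$$\ddot R(\lambda_0)=2d(\lambda_0)\{\omega(P_{\lambda_0})+o(1)\}.\tag{5.1}$$

The first lemma is deterministic. It will be applied to both true and simulated risks.

**Lemma 5.1.** Under Assumption 1, let $R$ be the risk for any sequence of signals, with noise variance tending to 1. Suppose that $\ell_n$ is intermediate and that $R(\kappa\ell_n)/d(\ell_n)$ has a finite limit $r(\kappa)$ for a dense set of $\kappa>0$. Then $r$ extends to a smooth function, and the convergence is locally uniform with all derivatives.

Suppose further that $r$ has a unique minimizer $K$, that $\ddot r(K)>0$, and that $\liminf_{\kappa\to\infty}r(\kappa)>r(K)$. Then $\lambda_0/\ell_n\to K$, the minimum is regular, and

$$\omega(P_{\lambda_0})\to K^{1/4}\ddot r(K)/2 .$$

*Proof.* By (2.1), each logarithmic derivative of $a_j^2$ or $u_j^2$ is bounded by a constant times the function itself. The same is therefore true of $b$ and $R$, and the first claim follows from the Arzelà–Ascoli theorem.

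The variance decreases in $\lambda$ and the squared bias increases. By (2.3), $R(\kappa\ell_n)/d(\ell_n)$ is therefore at least $8\kappa_1^{-1/4}+o(1)$ for all $\kappa\le\kappa_1$. It is at least $r(\kappa_2)-8\kappa_2^{-1/4}+o(1)$ for all $\kappa\ge\kappa_2$. Choose $\kappa_1$ small and $\kappa_2$ large so that both limits exceed $r(K)$. Convergence in $C^2[\kappa_1,\kappa_2]$ then gives $\lambda_0/\ell_n\to K$ and (2.2). The last claim follows from (5.1) and $d(\lambda_0)\sim K^{-1/4}d(\ell_n)$. ∎

**Lemma 5.2.** Under Assumptions 1–3 there are nonrandom intervals $\Lambda_n$ with the following properties.

(a) Every sequence in $\Lambda_n$ is intermediate. With probability tending to one, $\Lambda_n$ contains $\lambda_0$, $\hat\lambda_0$, and $\hat\lambda$.

(b) Uniformly on $\Lambda_n$, $\hat\sigma^2(\lambda)=1+o_p(1)$ and, for each polynomial $\psi$,

$$\sum a_j\psi(a_j)(\varepsilon_j^2-1)=o_p(d),\qquad \sum a_ju_j\psi(a_j)\theta_j\varepsilon_j=o_p(m+d).\tag{5.2}$$

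(c) $R(\hat\lambda)/R(\lambda_0)$ and $R(\hat\lambda_0)/R(\lambda_0)$ tend to 1 in probability.

*Proof. Step 1: partial sums.* Put $Z_k=\sum_{j\le k}(\varepsilon_j^2-1)$. We first show that, for any $k_n\to\infty$,

$$\max_{k_n\le k\le n}|Z_k|/k=o_p(1).\tag{5.3}$$

Let $J_k$ project on the first $k\ge3$ columns of $U$, so that $Z_k=\mathbf e^TJ_k\mathbf e-k$. Since $J_k\le2A(1/\gamma_k)$, its diagonal entries are at most $Ck/n$.

The off-diagonal part of $Z_k$ has variance at most $2k$. On the diagonal, truncate $e_i^2$ at a level $x$. The centered truncated part has variance at most $x^2k$. The remainder is at most $Ck$ times

$$n^{-1}\sum_i\big[e_i^21(e_i^2>x)+E\{e_1^21(e_1^2>x)\}\big].$$

This quantity does not depend on $k$ and has small expectation for large $x$. Apply Chebyshev's inequality to the other two parts on a geometric grid of ratio $1+\eta$ from $k_n$ to $n$. The probabilities sum to $O(1/k_n)$. Monotonicity of $Z_k+k$ fills the gaps in the grid, and letting $\eta\to0$ proves (5.3).

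The $\varepsilon_j$ are orthonormal random variables, so the Rademacher–Menshov inequality gives

$$E\max_k\Big(\sum_{j\le k}\theta_j\varepsilon_j\Big)^2\le C(\log n)^2\|\theta\|^2 .$$

Summation by parts now shows that, uniformly over monotone sequences $w_j\in[0,1]$,

$$\sum w_j(\varepsilon_j^2-1)=o_p(n),\qquad \sum w_j\theta_j\varepsilon_j=o_p(n).\tag{5.4}$$

*Step 2: localization.* We have

$$L-R=\sum a_j^2(\varepsilon_j^2-1)-2\sum(a_j-a_j^2)\theta_j\varepsilon_j.\tag{5.5}$$

By (5.4) this is $o_p(n)$ uniformly on $[0,\infty]$. Hence $R(\hat\lambda_0)=o_p(n)$. Since $N^2\le nR$, both $b/n$ and $N/n$ tend to zero at $\lambda_0$ and, in probability, at $\hat\lambda_0$.

For GCV put $v_j=u_j/u_n$, and let a bar denote an average over $j$. The $v_j$ are increasing and

$$\gamma_j/\gamma_n\le v_j\le(1+\lambda\gamma_n)\gamma_j/\gamma_n .$$

In particular $\bar v\ge c$. By (5.4), uniformly on $[0,\infty]$,

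$$\frac Vn=\frac b{n\bar u^2}+\frac{\overline{v^2}}{\bar v^2}+o_p(1).$$

At $\lambda_0$ this tends to 1. Therefore $b(\hat\lambda)=o_p(n)$, and the empirical variance of the $v_j$ at $\hat\lambda$ is $o_p(1)$.

If $\lambda\le xn^{-4}$ with $x$ fixed, then $v_j\le C_x(j/n)^4\le\bar v/2$ for a fixed positive fraction of the indices. The empirical variance is then bounded away from zero. Thus $n^4\hat\lambda\to\infty$ in probability, and $N(\hat\lambda)=o_p(n)$.

Take $\Lambda_n=\{\lambda:b\le\delta_nn,\ N\le\delta_nn\}$, where $\delta_n\to0$ slowly enough. This is an interval by monotonicity. Sequences in it are intermediate because $b\ge u_3^2\,b(\infty)$ and $N\ge n/(1+\lambda\gamma_n)$. This proves (a), and (5.4) gives the claim about $\hat\sigma^2$.

*Step 3: proof of (5.2).* Choose $k_n\to\infty$ with $k_n=o(\min_{\Lambda_n}N)$, and put $a_{n+1}=0$. By (5.3), the first sum is bounded in absolute value by

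$$C\sum_k|Z_k|(a_k-a_{k+1})\le o_p(1)N+O_p(k_n).$$

Call the second sum $X$. Both $X$ and $\dot X$ have mean zero and variance at most $Cm$. On a unit interval of $\log\lambda$,

$$\sup X^2\le2\int(X^2+\dot X^2),\tag{5.6}$$

and $m$ and $d$ vary by bounded factors. The probability that $|X|>\eta(m+d)$ somewhere on such an interval is thus at most $C/(\eta^2d)$. Over intervals covering $\Lambda_n$, these bounds form a geometric series with sum $o(1)$.

*Step 4: proof of (c).* Differentiation gives

$$\dot V=\frac{2D}{(1-N/n)^2},\qquad D=\sum a_ju_j^2y_j^2-\hat\sigma^2(\lambda)\sum a_ju_j.\tag{5.7}$$

By (b) and (5.5), uniformly on $\Lambda_n$,

$$\dot V-\dot R,\quad \dot L-\dot R,\quad \ddot L-\ddot R\quad\text{are all }o_p(m+d).\tag{5.8}$$

The integral of $m+d$ with respect to $\log\lambda$, between $\lambda_0$ and $\lambda$, is half the sum of the absolute changes in squared bias and variance. It is therefore at most $R(\lambda)$. Integrating (5.8) gives

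$$0\ge V(\hat\lambda)-V(\lambda_0)=R(\hat\lambda)-R(\lambda_0)+o_p\{R(\hat\lambda)\}.$$

The same argument applies to $L$ and $\hat\lambda_0$. ∎

*Proof of Theorem 3.1.* With probability tending to one, $\dot V(\hat\lambda)=0$. Then (2.1) and (5.8) give $m(\hat\lambda)/d(\hat\lambda)\to1$ in probability.

Let $\mu_n$ put mass $a_ju_j^2y_j^2/d$ at $a_j$, with everything evaluated at $\hat\lambda$. By (2.3) and (5.2), for each monomial $\psi$,

$$\int\psi\,d\mu_n=\int\psi\,dP_{\hat\lambda}+\frac53\int\psi\,d\Pi_{-1/4}+o_p(1).$$

Given any subsequence, thin it so that these countably many statements hold almost surely, along with $\hat S\to1$ and $\hat\lambda\in\Lambda_n$ eventually. Fix such an outcome. By weak compactness it suffices to prove (3.2) along further subsequences on which $P_{\hat\lambda}$ converges, say to $P$. Then $\mu_n\to\mu=P+\frac53\Pi_{-1/4}$ weakly.

The coefficients of $\hat{\mathbf f}$ are $a_jy_j$. By (2.1) and (2.3),

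$$\frac{R_B(\kappa\hat\lambda)}{d(\hat\lambda)}\to r(\kappa)=\int\frac{\kappa^2a}{\{a+\kappa(1-a)\}^2}\,d\mu(a)+8\kappa^{-1/4}.$$

Differentiating,

$$\dot r(\kappa)=2\kappa^{-1/4}\{\Psi_P(\kappa)-1\}.$$

By Lemma 3.1, $r$ decreases strictly up to $K(P)$ and increases strictly afterward, with $\ddot r>0$ at $K(P)$. Lemma 5.1 gives $\lambda_{0B}/\hat\lambda\to K(P)$. It also shows, for later use, that

$$R_B\text{ has a regular minimum, and its value of }\omega\text{ tends to }\dot\Psi_P(K(P)).\tag{5.9}$$

Continuity of $K$ proves (3.2). The bounds and the equality case follow from Lemma 3.1 and compactness.

If the minimum of $R$ is regular, Lemma 5.2(c) gives $\hat\lambda/\lambda_0\to1$ in probability. The atoms and masses of $P_{\hat\lambda}$ then differ from those of $P_{\lambda_0}$ by factors that are uniformly $1+o_p(1)$. Uniform continuity of $K$ completes the proof. ∎

*Proof of Theorem 3.2.* As in Lemma 5.1, the convergence (3.3) holds with all derivatives. At $\lambda_0$ we have $2d=\dot b\sim pb$, so

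$$R(\kappa\lambda_0)/d(\lambda_0)\to2\kappa^p/p+8\kappa^{-1/4}.$$

Lemma 5.1 shows that the minimum is regular. Moreover,

$$\kappa^2\int\{1+(\kappa-1)(1-a)\}^{-3}\,dP_{\lambda_0}=\frac{m(\kappa\lambda_0)}{m(\lambda_0)}\to\kappa^p .$$

Expand about $\kappa=1$. Under any weak limit of $P_{\lambda_0}$, the $k$th moment of $1-a$ is $(2-p)_k/(3)_k$, where $(x)_k$ is the rising factorial. These moments identify $\Pi_p$, and Theorem 3.1 gives (a).

Part (b) follows from Lemma A.1 and the relation $b(\lambda_0)\asymp d(\lambda_0)\asymp\lambda_0^{-1/4}$ just obtained. ∎

## 6. PROOFS OF THE RESULTS ON COVERAGE

*Proof of Theorem 4.1(a).* Write $d_0=d(\lambda_0)$ and $\omega=\omega(P_{\lambda_0})$. Regularity implies $\ddot R(\lambda_0)\ge2cR(\lambda_0)\ge2cd_0$. By (5.1), $\omega$ is bounded away from zero and $R(\lambda_0)\asymp d_0$. By Lemma 5.2(c), $\hat\lambda/\lambda_0$ and $\hat\lambda_0/\lambda_0$ tend to 1 in probability. We may therefore work on $|\log(\lambda/\lambda_0)|\le1$, where $b$, $m$, and $N$ are $O(d_0)$.

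With $D$ as in (5.7), direct calculation gives

$$D-\tfrac12\dot L=Z-\{\hat\sigma^2(\lambda)-1\}\sum a_ju_j,\qquad Z(\lambda)=\sum a_ju_j(\theta_j\varepsilon_j+\varepsilon_j^2-1).\tag{6.1}$$

The error in the variance estimate satisfies

$$\{\hat\sigma^2(\lambda)-1\}\sum u_j=(\|\mathbf e\|^2-n)+N+b-\sum(1-u_j^2)\varepsilon_j^2+2\sum u_j^2\theta_j\varepsilon_j .$$

Here $1-u_j^2\le2a_j$, and the last sum and its derivative have variance $O(b)$. By (5.6) and Assumption 4, uniformly,

$$\hat\sigma^2(\lambda)-1=O_p(n^{-1/2}+d_0/n)=o_p(d_0^{-1/2}).\tag{6.2}$$

With four moments, $\operatorname{var}(\mathbf e^TM\mathbf e)\le C\operatorname{tr}M^2$ for symmetric $M$. Hence $\dot Z$ and $\ddot Z$ have variance $O(d_0)$. By (5.6), $\sup|\dot Z|=O_p(d_0^{1/2})$, and so $Z(\hat\lambda)=Z(\lambda_0)+o_p(d_0^{1/2})$.

Now $D(\hat\lambda)=0=\dot L(\hat\lambda_0)$. The mean value theorem for $\dot L$, together with (5.1), (5.8), and (6.1), gives

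$$T=-\frac{Z(\lambda_0)}{d_0\,\omega}+o_p(d_0^{-1/2}).\tag{6.3}$$

Put $M=A(I-A)$ at $\lambda_0$, so that $Z(\lambda_0)=\mathbf f^TM\mathbf e+\mathbf e^TM\mathbf e-\operatorname{tr}M$. Lemma 2.1 and the Cauchy–Schwarz inequality give

$$M_{kk},\ (M^2)_{kk}\le A_{kk}\le Cd_0/n,\qquad (M\mathbf f)_k^2\le A_{kk}\,m\le Cd_0^2/n.\tag{6.4}$$

The diagonal terms $\sum M_{kk}(e_k^2-1)$ have variance $o(d_0)$ and can be dropped. What remains is a multilinear polynomial of degree two. By (2.3) its variance is

$$\sum a_j^2u_j^2(\theta_j^2+2)+o(d_0)=d_0\Big\{\int a\,dP_{\lambda_0}+\frac56+o(1)\Big\}=d_0\Big\{\frac{4\omega+13}{12}+o(1)\Big\}.$$

We use the invariance principle of Mossel, O'Donnell, and Oleszkiewicz (2010, Theorem 2.1). Consider a multilinear polynomial of bounded degree and unit variance in independent standardized variables with bounded third absolute moments. The influence of a variable is the sum of the squared coefficients of the terms containing it. The principle states that, if the largest influence tends to zero, then replacing the variables by standard normals changes the distribution function by a uniformly vanishing amount.

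By (6.4), the influences here are $O(d_0/n)$ after normalization. We may thus take the errors to be normal and restore the diagonal terms. The normalized variable is then $\sum\{\alpha_j\varepsilon_j+\beta_j(\varepsilon_j^2-1)\}$, with independent standard normal $\varepsilon_j$, $\sum(\alpha_j^2+2\beta_j^2)\to1$, and $\max|\beta_j|\to0$. Its log characteristic function is

$$\sum_j\Big\{-it\beta_j-\tfrac12\log(1-2it\beta_j)-\frac{t^2\alpha_j^2}{2(1-2it\beta_j)}\Big\}\to-\frac{t^2}2 .$$

Part (a) follows from (6.3) and $d_0\sim3N(\lambda_0)/32$. ∎

*Proof of Theorem 4.1(b) and (c).* Use the subsequences in the proof of Theorem 3.1, thinned so that also $R(\hat\lambda)/R(\lambda_0)\to1$ and $L(\hat\lambda)/n\to0$ almost surely. For a fixed outcome, the simulated model has the following properties:

- $\|\hat{\mathbf f}\|\le\|\mathbf f\|+L(\hat\lambda)^{1/2}=O(n^{1/2})$.
- The distance of $\hat{\mathbf f}$ from the linear vectors is at least $b(\infty)^{1/2}-L(\hat\lambda)^{1/2}\ge cn^{1/2}$.
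- $R_B(\lambda_{0B})=O\{d(\hat\lambda)\}=O\{R(\hat\lambda)\}=o(n^{2/3})$.

After division by $\hat S$ it therefore satisfies Assumptions 1–4, and (5.9) holds. Apply (a) to this model and use $N(\lambda_{0B})\sim K(P)^{-1/4}N(\hat\lambda)$. This proves (b).

Under regularity, (b) gives

$$\hat C_\beta=\{\Phi^{-1}(\beta)+o_p(1)\}\{\nu_B(P_{\lambda_0})/N(\lambda_0)\}^{1/2}.$$

The interval covers exactly when $\hat C_{\alpha/2}\le T\le\hat C_{1-\alpha/2}$, so (c) follows from (a). ∎

*Proof of Theorem 4.2.* Fix $\kappa>0$ and put $w_j=u_j(\kappa\lambda_0)^2$, an increasing sequence in $[0,1]$. With probability tending to one, $\hat k\le k_+=2N(\lambda_0)^{3/5}$. Note that $k_+^2=o(n)$.

Let $c_k=\min(W_k,\hat\sigma^2|I_k|)$, and let $\bar w_k$ be the average of the $w_j$ over $I_k$ with weights $y_j^2$ (any average if $W_k=0$). By (4.3),

$$\sum_{I_k}w_j(\tilde\theta_j^2-\theta_j^2)=\sum_{I_k}w_j(y_j^2-\theta_j^2-1)+\sum_{I_k}(w_j-\bar w_k)+(|I_k|-c_k)\bar w_k .$$

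We bound the absolute values of the three terms, summed over $k\le k_+$.

By the variance bounds used above, the first sum has expectation

$$O\big[k_+^{3/2}+\{k_+b(\kappa\lambda_0)\}^{1/2}\big]=O(d_0^{9/10}).$$

The second is at most $2k_+$, because $w_j$ is monotone and $|I_k|\le2k_+$.

For the third, use

$$\big||I_k|-c_k\big|\le|\hat\sigma^2-1|\,|I_k|+(|I_k|-W_k)_+ .$$

Completing the square gives $W_k\ge\sum_{I_k}\varepsilon_j^2-\zeta_k^2$, where $\zeta_k$ is the component of the noise along the signal in that block and $E\zeta_k^2\le1$. Hence $E(|I_k|-W_k)_+\le Ck^{1/2}$. With (6.2), the third sum is $O_p(d_0^{9/10})$.

Let $\Delta=\sum_{j>\hat k^2}\theta_j^2$. Since $\hat k^2/d_0\to\infty$ in probability, $w_j=1+o_p(1)$ uniformly for $j>\hat k^2$. It follows that $\Delta=O_p(d_0)$ and $\sum_{j>\hat k^2}w_j\theta_j^2=\Delta+o_p(d_0)$. The risk $\tilde R$ of the new simulated model therefore satisfies

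$$\tilde R(\kappa\lambda_0)=R(\kappa\lambda_0)-\Delta+o_p(d_0).\tag{6.5}$$

Also $\|\tilde\theta\|^2\le\|y\|^2=\|\theta\|^2+n+o_p(n)$, and by (5.4),

$$\sum_{j\ge3}\tilde\theta_j^2\ge\sum_{3\le j\le\hat k^2}y_j^2-\hat\sigma^2\hat k^2=b(\infty)+o_p(n).$$

Pass to a subsequence on which these statements hold almost surely, with (6.5) holding for all rational $\kappa$. Fix an outcome. Along a further subsequence, $\Delta/d_0$ converges and $R(\kappa\lambda_0)/d_0\to r(\kappa)$.

By (2.2), $r$ satisfies the conditions of Lemma 5.1 with $K=1$. The limit of $\tilde R/d_0$ differs from $r$ by a constant, so it satisfies them too. Thus $\tilde\lambda_0/\lambda_0\to1$, the minimum of $\tilde R$ is regular, and $\omega$ tends to $\ddot r(1)/2$ in both models.

After division by $\hat\sigma$, the simulated model satisfies Assumptions 1–4. Theorem 4.1(a) gives the same nondegenerate normal limit for $N(\lambda_0)^{1/2}T$ and $N(\lambda_0)^{1/2}\tilde T$. All the assertions follow. ∎

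## APPENDIX: TWO DETERMINISTIC CALCULATIONS

*Proof of (3.1) and Lemma 3.1.* Substituting $z=\kappa(1-a)/a$ in the definition of $H$ gives

$$H(\kappa)=\frac5{3\,\mathrm B(9/4,3/4)}\int_0^\infty\frac{z^{5/4}\,dz}{(1+z)^3(1+z/\kappa)^2}.\tag{A.1}$$

Thus $H$ increases strictly from 0 to $5/3$. By residues, (A.1) equals $\frac{32}3\kappa^2$ times the divided difference of $z^{5/4}$ at $1,1,1,\kappa,\kappa$. With $\kappa=s^4$, the divided difference at $1,1,1,\kappa$ is

$$-\frac{3+9s+18s^2+30s^3+15s^4+5s^5}{32(1+s+s^2+s^3)^3}.$$

Differentiating in $\kappa$ gives (3.1). That formula yields the following values.

| $s=\kappa^{1/4}$ | .97 | 1.6 | 2.2 |
|---|---|---|---|
| $H$ | .1631 | .6516 | 1.0346 |
| $\dot H$ | .1517 | .3080 | .2760 |

In particular, $.97^4<K_*<K^*<2.2^4$.

Put $t=a/\{a+\kappa(1-a)\}\in[0,1]$. Then

$$\phi_\kappa=\kappa^{5/4}t^2\{1+(\kappa-1)t\},\qquad \dot\phi_\kappa=(3t-\tfrac34)\phi_\kappa .$$

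For $\kappa\le1/3$ we have $\Psi_P\le3^{-5/4}+H(1)<1$, since $H(1)=35/192$. For $\kappa>1/3$, $\phi_\kappa$ increases strictly in $t$, so $\phi_\kappa\le\kappa^{9/4}$ with equality only at $a=1$. Consequently $\Psi_P<1$ below $K_*$, and $\Psi_P(K_*)=1$ exactly when $P=\Pi_2$. Above $K^*$ we have $\Psi_P\ge H>1$. Roots therefore exist, and all of them lie in $[K_*,K^*]$.

It remains to show that $\dot\Psi_P>0$ at every root. By (A.1), $\dot H$ as a function of $x=\log\kappa$ is a multiple of the convolution of

$$e^{9x/4}(1+e^x)^{-3}\quad\text{and}\quad e^{-x}(1+e^{-x})^{-3}.$$

Both are log-concave, and convolution preserves log-concavity (Ibragimov 1956). So the minimum of $\dot H$ over an interval is attained at an endpoint. From the table, $\dot H>.15$ for $.97\le s\le1.6$ and $\dot H>.27$ for $1.6\le s\le2.2$.

In the first range, use $t^2(\frac34-3t)\le1/144$ and $t^3(\frac34-3t)\le1/800$. These give

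$$-\dot\phi_\kappa\le\kappa^{5/4}\Big\{\frac1{144}+\frac{(\kappa-1)_+}{800}\Big\}<.146 .$$

In the second range, a root has $\int\phi_\kappa\,dP=1-H$, so

$$-\int\dot\phi_\kappa\,dP\le\tfrac34(1-H)<.262 .$$

In both cases $\dot\Psi_P>0$. Every root is thus an upward crossing, and there can be only one. Continuity of $K$ follows from uniqueness and the joint continuity of $\Psi_P(\kappa)$. ∎

**Lemma A.1.** Suppose Assumption 1 holds and $f$ is fixed, nonlinear, and piecewise smooth. There is a $C_f>0$ such that $b(\lambda)\sim C_f\,n\lambda^{p(f)}$ along every intermediate sequence.

*Proof.* Use the forms in (2.4), with the partition belonging to $f$. Let $\xi(v)$ list the one-sided values $\lambda^{1/8}v$ and $\lambda^{3/8}v'$ at both ends of every piece. We first show that, as $\lambda\to0$,

$$\min\{q_\lambda(v):\xi(v)=\xi\}\to\Gamma(\xi)\tag{A.2}$$

for a positive definite quadratic form $\Gamma$.

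Near an end $s$, write $v(t)=\lambda^{-1/8}\psi(|t-s|/\lambda^{1/4})$. Then $\xi$ prescribes $\psi(0)$ and $\psi'(0)$. Let $\Gamma(\xi)$ be the sum, over the ends, of the minimum of $\int_0^\infty\{g(s)\psi^2+\psi''^2\}$ with these initial values. It is positive definite by Sobolev's inequality.

Compactly supported near-minimizers give the upper bound in (A.2). For the lower bound, the rescaled minimizers are bounded in $W_2^2(0,x)$ for every $x$. Their weak limits have the same initial values, and lower semicontinuity applies. Both sides of (A.2) are quadratic forms in finitely many variables, so their ratio tends to 1 uniformly in $\xi\ne0$. By (2.4), the same holds for $q_{n,\lambda}$ along intermediate sequences.

Now put $p=p(f)$ and

$$F(\lambda)=\min_h\Big\{n^{-1}\sum(f-h)(t_k)^2+\lambda\int h''^2\Big\}=n^{-1}\sum u_j\theta_j^2 .$$

Then $F$ is concave, $F/\lambda$ is convex, and $b/n=F-\lambda F'$.

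*Case $p<1$.* The function $v=f-h$ ranges over the piecewise $W_2^2$ functions with the same jumps in value and slope as $f$. By the triangle inequality,

$$F^{1/2}=\min_vq_{n,\lambda}(v)^{1/2}+O(\lambda^{1/2}).$$

By (A.2), the minimum of $q_{n,\lambda}$ is asymptotic to a positive definite form in the jumps of $\lambda^{1/8}f$ and $\lambda^{3/8}f'$. Hence $F\sim C\lambda^p$.

This also holds at $\kappa\lambda$ for every fixed $\kappa$. Concave functions that converge to a differentiable limit have convergent derivatives, so $b/n\sim C(1-p)\lambda^p$.

*Case $p>1$.* Here $f\in W_2^2[0,1]$. Substituting $h=f-\lambda v$ gives

$$F=\lambda\int f''^2-\lambda^2Q,\qquad Q=\sup_{v\in W_2^2[0,1]}\frac{(\int f''v'')^2}{q_{n,\lambda}(v)}.$$

Integrate by parts on each piece. With $s_i$ the partition points, including 0 and 1,

$$\int f''v''=\sum_i\{\alpha_iv'(s_i)+\beta_iv(s_i)\}+\int f^{(4)}v .$$

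Up to sign, the $\alpha_i$ and $\beta_i$ are the sizes of the defects of orders 2 and 3. The last integral is $O\{q_\lambda(v)^{1/2}\}$. If there is a defect, (A.2) shows that $Q$ is asymptotic to a positive definite form in $(\lambda^{-3/8}\alpha_i,\lambda^{-1/8}\beta_i)$.

If there is no defect, (2.4) and the density of $W_2^2$ in $L^2$ give $Q\to\int(f^{(4)})^2/g$. This limit is positive, since otherwise taking $v=f$ would give $\int f''^2=0$.

In either event $Q\sim C\lambda^{p-2}$. Finally, $\lambda Q$ is concave and $b/n=\lambda^2(\lambda Q)'$, so $b/n\sim C(p-1)\lambda^p$. ∎
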